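# On the validity of unadjusted tests in joint backward selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joint backward selection lets the data choose a dual marginal coordinate hypothesis, and then tests it as if it had been fixed in advance. We ask when this is legitimate. With one response and normal predictors, it is legitimate for every covariance matrix and every link. The ordinary $F$ test is conservative given the selection history, in finite samples, and we find the exact worst-case probability of a false rejection along the path. The proof combines a sign rule of Leamer with a new correlation inequality for nested chi-square statistics. With two or more responses, the conditional size can be arbitrarily close to one for normal data. For nonnormal data, the unconditional error at the second iteration can be arbitrarily close to $1-\alpha$. An entrywise algorithm restores validity in all dimensions.

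*Keywords:* Backward elimination, Correlation inequality, Dual marginal coordinate hypotheses, Selective inference, Trace test

## 1. Introduction

This paper studies the error rates of backward selection with two groups of variables $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$. Marginal coordinate tests [3] were turned into sequential procedures for selecting predictors in [8, 13]. Alothman et al. [2] extended the idea to both groups. Each iteration of their algorithm removes the variable with the largest p-value, where the test compares the reduced sets of variables with the *full* sets. They state that the type-I error is asymptotically controlled at level $\alpha$, and they observe a frequency of correct fit near $1-\alpha$. Their theory, however, concerns a fixed hypothesis. Does the test keep its level when the hypothesis comes from the search?

Taking the largest p-value protects the first iteration. It gives no evident protection afterwards, since a greedy path need not visit the best-fitting subsets, and early choices carry information about later statistics. Existing remedies change the reference distribution. Simultaneous procedures [1, 10] guard against all subsets at once. Selective procedures [4, 9, 11, 12] compute or simulate a null distribution conditional on the selection. We use the conditional notion of validity in [4], and we borrow from [9] the device of conditioning on everything except a radius. We know of no earlier result that validates the unadjusted test for arbitrarily correlated predictors.

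The answer depends on the number of responses. For $q=1$, under normal predictors or normal errors, no adjustment is needed. Moreover, the whole sequence of statistics is stochastically dominated by the sequence obtained from a fixed order of deletion. The conditional guarantee also covers classical backward elimination stopped by $F$-to-remove, AIC or BIC. For every $q\ge2$, conditional validity can fail completely, and in the model-free setting unconditional validity can fail too. We also show that the limiting frequency of correct fit is strictly below $1-\alpha$ whenever both groups contain an inactive variable.

Section 2 restates the algorithm geometrically. Section 3 gives the general principle, and Section 4 derives the error rates and the entrywise algorithm. Section 5 records what remains open. Proofs are collected in the Appendix.

## 2. Review of joint backward selection

Let $\mathbf x$ and $\mathbf y$ be centered, with finite fourth moments and nonsingular covariance matrices $\Sigma_{\mathbf x}$ and $\Sigma_{\mathbf y}$. Denote their active sets by $\mathcal A$ and $\mathcal B$. Put
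$$\Theta=\Sigma_{\mathbf x}^{-1}\mathrm E(\mathbf x\mathbf y^\top)\Sigma_{\mathbf y}^{-1},\qquad \langle U,V\rangle=\mathrm{tr}(U^\top\Sigma_{\mathbf x}V\Sigma_{\mathbf y}).$$
Let $\mathcal V(\mathcal F,\mathcal G)$ be the space of $p\times q$ matrices that vanish outside $\mathcal F\times\mathcal G$. Its codimension is $L=pq-|\mathcal F||\mathcal G|$. Let $\Pi_{\mathcal F,\mathcal G}$ be the orthogonal projection onto it. The nonzero block of $\Pi_{\mathcal F,\mathcal G}\Theta$ is $\Sigma_{\mathbf x_{\mathcal F}}^{-1}\mathrm E(\mathbf x_{\mathcal F}\mathbf y_{\mathcal G}^\top)\Sigma_{\mathbf y_{\mathcal G}}^{-1}$. Hence the trace difference of [2] is
$$\delta_{-\mathcal F}^{-\mathcal G}=\|\Theta-\Pi_{\mathcal F,\mathcal G}\Theta\|^2. \tag{1}$$
The same identity holds with sample moments.

The dual marginal coordinate hypothesis states that $\mathbf y\perp\!\!\!\perp\mathbf x\mid\mathbf x_{\mathcal F}$ and $\mathbf y\perp\!\!\!\perp\mathbf x\mid\mathbf y_{\mathcal G}$. Suppose it holds, and that $\mathrm E(\mathbf x\mid\mathbf x_{\mathcal F})$ and $\mathrm E(\mathbf y\mid\mathbf y_{\mathcal G})$ are linear. Theorem 1 of [2] then shows that $n\hat\delta_{-\mathcal F}^{-\mathcal G}$ converges to a weighted sum of $L$ independent $\chi^2_1$ variables. The weights are the eigenvalues of an estimable matrix $\Omega$. The proof uses these assumptions only to obtain $\delta_{-\mathcal F}^{-\mathcal G}=0$. By (1), linearity at $(\mathcal A,\mathcal B)$ therefore suffices for all $\mathcal F\supseteq\mathcal A$ and $\mathcal G\supseteq\mathcal B$.

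The algorithm starts from the full sets. Among the pairs obtained by removing one more variable, it takes the pair with the largest p-value. It moves there if that p-value is at least $\alpha$, and stops otherwise. We ignore Monte Carlo error in the p-values, and the last variable of a group is never a candidate.

Suppose the data are normal with coefficient matrix $\Theta/\sqrt n$. Then every $\hat\Omega$ tends to the identity, and $\sqrt n\,\hat\Theta$ converges to a matrix $Z$ that is standard normal about $\Theta$ for the inner product above. The statistics converge jointly to
$$T(\mathcal F,\mathcal G)=\|Z-\Pi_{\mathcal F,\mathcal G}Z\|^2,$$
and are referred to $\chi^2_L$. We call this the *Gaussian experiment*. Ties have probability zero in it, so the probabilities of the algorithm's decisions converge as well. We write $\chi^2_{L,\alpha}$ for the upper $\alpha$ quantile.

We need two least squares identities. Let $K=\Sigma_{\mathbf x}^{-1}$, and suppose only the predictors in $\mathcal S=\mathcal F^c$ are removed. With subscripts selecting rows,
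$$T=\mathrm{tr}\{Z_{\mathcal S}^\top (K_{\mathcal{SS}})^{-1}Z_{\mathcal S}\Sigma_{\mathbf y}\},\qquad (\Pi Z)_{\mathcal F}=Z_{\mathcal F}-K_{\mathcal{FS}}(K_{\mathcal{SS}})^{-1}Z_{\mathcal S}. \tag{2}$$
At any $(\mathcal F,\mathcal G)$, let $b_j^\top$ be row $j$ of $\Pi_{\mathcal F,\mathcal G}Z$. Removing $X_j$ increases $T$ by
$$b_j^\top\Sigma_{\mathbf y}b_j\big/(\Sigma_{\mathbf x_{\mathcal F}}^{-1})_{jj}. \tag{3}$$
The formula for a response is symmetric.

## 3. The principle of acute paths

Consider the *mean-square rule*, which removes the variable with the smallest increase in $T$ per added degree of freedom. In the Gaussian experiment it ranks the variables within each group as the rule of [2] does. For $q=1$ the two rules coincide.

Fix a path $\mathcal V_0\supset\cdots\supset\mathcal V_k$ starting from the whole space, with projections $\Pi_i$ and codimensions $L_i$. Put $T_i=\|Z-\Pi_iZ\|^2$. We call $Z$ *acute* along the path if both of the following hold:

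- for each predictor, its rows in $\Pi_0Z,\dots,\Pi_kZ$ have pairwise nonnegative $\Sigma_{\mathbf y}$-inner products;
- for each response, its columns have pairwise nonnegative $\Sigma_{\mathbf x}$-inner products.

Thus no fitted coefficient vector turns through more than a right angle. This can be checked from the data.

**Proposition 1.** *Suppose $q=1$, or suppose $\Sigma_{\mathbf x}$ and $\Sigma_{\mathbf y}$ are diagonal. Then every $Z$ is acute along its mean-square path.*

The case $q=1$ is Leamer's observation [7]: dropping a regressor cannot reverse the sign of one that has a larger absolute $t$ statistic.

For $1\le h\le k$ and $0<c\le1$, define
$$C_{h,c}Z=\Pi_hZ+c(Z-\Pi_hZ).$$
This map shrinks the part of the data discarded in the first $h$ steps. Call a Borel set *inward* if every $C_{h,c}$ maps it into itself.

**Proposition 2.** *Fix $c_1,\dots,c_k\in(0,\infty]$. Let $E$ be the set of $Z$ such that the mean-square rule follows the given path without ties, $T_i\le c_i$ for all $i$, and $Z$ is acute along the path. Then $E$ is inward.*

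Inward sets need not be convex or symmetric. They nevertheless satisfy a correlation inequality.

**Theorem 1.** *Let $Z$ be standard normal about $\Theta\in\mathcal V_k$, and let $E$ be inward. For every bounded Borel function $f$ that is nondecreasing in each coordinate,*
$$\mathrm E\{f(T_1,\dots,T_k)\mathbf 1_E(Z)\}\le \Pr(Z\in E)\,\mathrm Ef(T_1,\dots,T_k).$$

Take $c_i=\chi^2_{L_i,\alpha}$ for $i<k$ and $c_k=\infty$ in Proposition 2. Whenever the hypothesis tested at iteration $k$ is true, we obtain
$$\Pr(T_k>\chi^2_{L_k,\alpha}\mid\text{path, earlier acceptances, acuteness})\le\alpha. \tag{4}$$
For $q=1$, acuteness is automatic. In the Gaussian experiment, the p-values of [2] are then valid given the entire history, for every $\Sigma_{\mathbf x}$ and every strength of the retained signals.

## 4. Error rates of backward selection

We treat one response in Section 4.1 and several responses in Section 4.2. Section 4.3 concerns the frequency of correct fit, and Section 4.4 gives the entrywise algorithm. Throughout, $Q_i=\xi_1^2+\cdots+\xi_i^2$ for independent standard normal $\xi_1,\xi_2,\dots$.

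### 4.1. One response

For $q=1$ the result holds in finite samples. Let $n\ge p+2$, let $X$ be the data matrix with $(\mathbf 1,X)$ of full rank, and let $Y$ be the vector of responses. Write $R(\mathcal F)$ for the residual sum of squares of $Y$ on $(\mathbf 1,X_{\mathcal F})$. The trace statistic is proportional to the excess of $R(\mathcal F)$ over its full-model value.

Let $\mathcal F_0\supset\mathcal F_1\supset\cdots$ be the backward path that minimizes $R$ at each step. Put
$$R_i=R(\mathcal F_i),\qquad D_i=\frac{(R_i-R_0)/i}{R_0/(n-p-1)}.$$
Call $\mathcal F$ *adequate* in either of the following situations.

(a) $X$ is fixed and $Y\sim N(\mu,\sigma^2I)$ with $\mu\in\mathrm{Span}(\mathbf 1,X_{\mathcal F})$.

(b) The sample is iid, $\mathbf x$ is normal, $\mathbf y\perp\!\!\!\perp\mathbf x\mid\mathbf x_{\mathcal F}$, and $R(\mathcal F)>0$ almost surely.

Situation (b) assumes no model for the response.

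**Theorem 2.**

*(i) Fix a path of length $k\ge1$ with $\mathcal F_k$ adequate, and constants $a_i,c_i\in(0,\infty]$. Let $E$ be the event that this path is followed, with $R_i/R_{i-1}\le a_i$ and $D_i\le c_i$ for $i\le k$. We may intersect $E$ with any event determined by $\{R(\mathcal F):\mathcal F\subseteq\mathcal F_k\}$. If $\Pr(E)>0$, then for all $t$,*
$$\Pr(D_k>t\mid E)\le\Pr(F_{k,n-p-1}>t).$$

*(ii) Let $\mathcal A$ be adequate, with $|\mathcal A|=p-m$. Let $W\sim\chi^2_{n-p-1}$ be independent of $(Q_i)$. For any constants $c_i$,*
$$\Pr(\mathcal F_i\supseteq\mathcal A\text{ and }D_i>c_i\text{ for some }i\ge1)\le\Pr\Big\{\frac{Q_i/i}{W/(n-p-1)}>c_i\text{ for some }1\le i\le m\Big\}.$$
*In situation (a), the supremum of the left side over designs equals the right side.*

The $F$-to-remove, AIC and BIC rules continue while $R_i/R_{i-1}$ is below a constant. Part (i), summed over the orders of deletion, therefore shows that the ordinary $F$ test of their final model against the full model is conservative given that model. It says nothing about the $t$ tests of the retained coefficients.

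Part (ii) gives a sharp calibration of the whole path that does not depend on the design. With known variance, the same proof gives the bound $\Pr(Q_i>c_i\text{ for some }i\le m)$ for the statistics $T_i$. Doob's inequality on dyadic blocks, applied with the chi-square moment generating function, makes this at most $\alpha$ for
$$c_i=i+2\sqrt{2ix}+2x,\qquad x=\log\{(1+\lceil\log_2p\rceil)/\alpha\}.$$
The dimension thus enters only through $\log\log p$. Simultaneous protection over all subsets, as in [1], uses a critical value of order $p$ at every step.

### 4.2. Several responses

A scalar coefficient must cross zero to reverse its direction, and Leamer's rule forbids this. A vector of coefficients can go around zero in several steps.

**Theorem 3.** *Fix $\alpha,\eta\in(0,1)$, and consider the algorithm of [2].*

*(i) Let $q\ge2$, $p\ge q+3$ and $t>0$. There are a Gaussian experiment and a true hypothesis $(\mathcal F,\mathcal G)$, tested at the second iteration with positive probability, such that*
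$$\Pr\{T(\mathcal F,\mathcal G)>t\mid(\mathcal F,\mathcal G)\text{ is tested at the second iteration}\}>1-\eta.$$

*(ii) For suitable $p$ and $q$, there is a fixed law of $(\mathbf x,\mathbf y)$, satisfying the dual hypothesis and both linearity conditions at $(\mathcal A,\mathcal B)$, such that*
$$\liminf_{n\to\infty}\Pr(\text{the second iteration is reached and rejects a true hypothesis})>1-\alpha-\eta.$$

Part (i) already applies to $p=5$ and $q=2$. Since $t$ is arbitrary, no finite critical value depending only on $(p,q,\alpha)$ is conditionally valid. The example also works for the mean-square rule, so acuteness cannot be dropped from (4).

In part (ii), linearity is not imposed at sets larger than $(\mathcal A,\mathcal B)$. As noted in Section 2, the test of each such fixed reduced pair still has limiting size exactly $\alpha$. The excess error is caused entirely by the search.

### 4.3. The frequency of correct fit

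Fix the law of $(\mathbf x,\mathbf y)$, and let $CF_n$ be the probability that the algorithm of [2] returns $(\mathcal A,\mathcal B)$. Define
$$\kappa_m(\alpha)=\Pr(Q_i\le\chi^2_{i,\alpha}\text{ for }i=1,\dots,m).$$

**Theorem 4.** *Suppose the nonzero rows and columns of $\Theta$ are exactly the nonempty sets $\mathcal A$ and $\mathcal B$, and the matrix $\Omega$ for $(\mathcal A,\mathcal B)$ is nonsingular.*

*(i) If both groups contain an inactive variable, then $\limsup CF_n<1-\alpha$.*

*(ii) If $q=1$, $\mathbf x$ is normal and there are $m\ge1$ inactive predictors, then $\lim CF_n\ge\kappa_m(\alpha)$. The infimum of the limit over such laws is $\kappa_m(\alpha)$, and $\kappa_m(\alpha)\to0$ as $m\to\infty$.*

Part (i) holds for all covariance matrices, including diagonal ones, and it applies to Model 1 of [2]. The agreement with $1-\alpha$ observed there is therefore only approximate.

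### 4.4. An entrywise algorithm for dual selection

We can return to the scalar case by removing entries of $\Theta$ one at a time. Suppose $\hat\theta=\mathrm{vec}(\hat\Theta)$ satisfies $\sqrt n(\hat\theta-\theta)\rightsquigarrow N(0,V)$ with $V$ nonsingular, and let $\hat V$ be consistent. For a set $\mathcal S$ of entries, put $W(\mathcal S)=n\hat\theta_{\mathcal S}^\top(\hat V_{\mathcal{SS}})^{-1}\hat\theta_{\mathcal S}$. Screening submodels by such Wald statistics goes back to [6].

1. *Initial step.* Set $\mathcal S=\varnothing$ and choose critical values $c_1,c_2,\dots$.
2. *Iteration step.* Find the entry $e\notin\mathcal S$ that minimizes $W(\mathcal S\cup\{e\})$. If the minimum is at most $c_{|\mathcal S|+1}$, add $e$ and repeat. Otherwise return the rows and columns that contain an entry outside $\mathcal S$.

**Corollary 1.** *Let $p$, $q$ and $V$ be arbitrary, with $V$ nonsingular.*

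*(i) In the limiting experiment $N(\theta,V)$, suppose the set tested at iteration $k$ consists of zero entries. Given the history, its statistic is stochastically no larger than $\chi^2_k$.*

*(ii) For a fixed law, suppose $\Theta\ne0$ has $m$ zero entries, and its nonzero rows and columns are $\mathcal A$ and $\mathcal B$. The limiting probability of returning $(\mathcal A,\mathcal B)$ is at least $\Pr(Q_i\le c_i\text{ for all }i\le m)$.*

No assumption on conditional variances is needed. The hypotheses tested here may assert zeros inside the retained block, in addition to those outside it.

## 5. Concluding remarks

With a scalar response, greedy deletion makes the cumulative statistics stochastically smaller than a fixed order does. The only cost is that of repeated testing, and Theorem 2 gives its exact worst case. With several responses the search itself can destroy the level, while conditioning on an acute path or deleting entrywise preserves it.

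One case remains open. For normal data with $q\ge2$, conditional validity fails, but we have neither proved nor disproved that each iteration has unconditional level $\alpha$. We have also not studied power, and a conservative unadjusted test may be considerably weaker than an exact selective test.

## Appendix

**Proof of Proposition 1.** For diagonal covariance matrices, each $\Pi_i$ only replaces entries by zero. Every inner product in the definition is then a weighted sum of squares.

Let $q=1$. Let $b$ be the current coefficient vector, and put $H=\Sigma_{\mathbf x_{\mathcal F}}^{-1}$. By (2), removing $X_l$ changes $b_j$ to $b_j-H_{jl}b_l/H_{ll}$. By (3) and the choice of $l$,
$$|H_{jl}b_l/H_{ll}|\le\sqrt{H_{jj}}\,|b_l|/\sqrt{H_{ll}}\le|b_j|.$$
So no coefficient changes sign, and a zero coefficient stays zero. The condition on the single column holds because $\langle\Pi_iZ,\Pi_hZ\rangle=\|\Pi_{\max(i,h)}Z\|^2$. □

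**Proof of Proposition 2.** Let $Z\in E$ and $Z'=C_{h,c}Z$. Then
$$\Pi_iZ'=c\,\Pi_iZ+(1-c)\Pi_{\max(i,h)}Z. \tag{A.1}$$
The new fits are convex combinations of the old fits, so $Z'$ is acute. Comparisons made at a state $i\ge h$ are unchanged.

Consider a state $i<h$. The variable removed there has a zero row or column in $\Pi_hZ$, so its increment (3) is multiplied by $c^2$. For any competitor, let $b$ and $b'$ be its rows or columns in $\Pi_iZ$ and $\Pi_hZ$. Acuteness gives $\|cb+(1-c)b'\|^2\ge c^2\|b\|^2$ in the relevant norm. The same variable therefore remains the strict minimizer.

Each increment along the path is multiplied by $c^2$ or by $1$, so no $T_i$ increases. Hence $Z'\in E$. □

**Proof of Theorem 1.** We interpolate along a semigroup that preserves monotonicity, a method familiar from [5]. Condition on $\Pi_kZ$. Then $\zeta=Z-\Pi_kZ$ is standard normal on $\mathcal V_k^\perp$, and the section of $E$ is still inward. Put $P_i=I-\Pi_i$ and $T(\zeta)=(\|P_i\zeta\|^2)_{i=1}^k$.

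For $s>0$, let $\sigma^2=1-e^{-2s}$. With $\zeta'$ an independent standard normal vector, define
$$u_s(\zeta)=\mathrm E_{\zeta'}f\{T(e^{-s}\zeta+\sigma\zeta')\}.$$
Write $t=T(\zeta)$ and $t_0=0$. The increments of $\sigma^{-2}T(e^{-s}\zeta+\sigma\zeta')$ are independent noncentral chi-square variables. Their degrees of freedom are $L_i-L_{i-1}$, and their noncentralities are $2\lambda(t_i-t_{i-1})$, where $\lambda=e^{-2s}/(2\sigma^2)$.

Let $J$ be a compound Poisson process with unit rate and $\chi^2_2$ jumps, independent of $(Q_i)$. The Poisson representation of the noncentral chi-square law gives $u_s=g_s\circ T$, where
$$g_s(t)=\mathrm Ef\big(\sigma^2\{Q_{L_1}+J(\lambda t_1)\},\dots,\sigma^2\{Q_{L_k}+J(\lambda t_k)\}\big).$$
The paths of $J$ are nondecreasing, so $g_s$ is nondecreasing in each coordinate on $0\le t_1\le\cdots\le t_k$. It is also a mixture of bounded constants with independent Poisson weights of means $\lambda(t_i-t_{i-1})$. It is therefore smooth, and its derivatives of each order are bounded, locally uniformly in $s$. Thus
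$$\nabla u_s=2\sum_i\phi_iP_i\zeta,\qquad \phi_i=(\partial_ig_s)\circ T\ge0.$$
The Ornstein–Uhlenbeck equation $\partial_su_s=\Delta u_s-\langle\zeta,\nabla u_s\rangle$ now reads
$$\partial_su_s=2\sum_i\big\{\langle P_i\zeta,\nabla\phi_i\rangle+(L_i-\|P_i\zeta\|^2)\phi_i\big\}. \tag{A.2}$$

To integrate the $i$th term over $E$, fix $\zeta-P_i\zeta$ and the direction of $P_i\zeta$. The radius $r=\|P_i\zeta\|$ has density proportional to $r^{L_i-1}e^{-r^2/2}$. Since $E$ is inward, the admissible radii form an interval with endpoints $0$ and some $\rho\in[0,\infty]$. The integral is a positive multiple of
$$\int_0^\rho\frac{d}{dr}\big(\phi_i\,r^{L_i}e^{-r^2/2}\big)\,dr=\phi_i(\rho)\,\rho^{L_i}e^{-\rho^2/2}\ge0,$$
read as zero when $\rho=\infty$.

The right side of (A.2) is $O(1+\|\zeta\|^2)$ locally uniformly in $s$, so we may differentiate under the expectation. It follows that $\mathrm E(u_s\mathbf 1_E)$ is nondecreasing in $s$. In $L^2$, $u_s\to f\circ T$ as $s\to0$, and $u_s\to\mathrm Ef(T)$ as $s\to\infty$. This proves the inequality given $\Pi_kZ$, and averaging completes the proof. □

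**Proof of Theorem 2.** Let $\mathcal F$ be adequate, let $\mathcal N=\mathrm{Span}(\mathbf 1,X_{\mathcal F})^\perp$, and let $e\in\mathcal N$ be the residual of $Y$. In situation (a), the direction of $e$ is uniform in $\mathcal N$ given $(X,Y-e,\|e\|)$.

We may assume the same in situation (b), by the classical rotation argument. Given $(X_{\mathcal F},Y)$, the matrix $X_{\mathcal F^c}$ is the sum of a matrix with columns in $\mathcal N^\perp$ and a matrix with iid centered normal rows. Let $O$ be a uniformly distributed orthogonal map of $\mathcal N$, extended by the identity and drawn independently of the data given $X_{\mathcal F}$. Then $(O^\top X,Y)$ has the law of $(X,Y)$. All its residual sums of squares equal those of $(X,OY)$, which has the required property.

For part (i), take $\mathcal F=\mathcal F_k$, and let $P$ project onto the $k$-dimensional space $\mathcal N\cap\mathrm{Span}(\mathbf 1,X)$. The vector $Pe$ has a conditional density, so ties involving a removed variable have probability zero. Condition on $X$, $Y-e$, $\|e\|$ and the direction of $Pe$. This fixes $R(\mathcal F')$ for all $\mathcal F'\subseteq\mathcal F_k$. The ratio $B=\|Pe\|^2/\|e\|^2$ has the $\mathrm{Beta}\{k/2,(n-p-1)/2\}$ law. The statistic $D_k$ is an increasing function of $B$ and has the $F_{k,n-p-1}$ law.

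Let $Z$ be the vector of least squares slopes, with the inner product given by the centered Gram matrix. Then $T_i=R_i-R_0$. Multiplying $B$ by $c^2\le1$ replaces $Z$ by $C_{k,c}Z$. By Propositions 1 and 2, the path is preserved. For $h<i\le k$, the ratio $R_i/R_h$ becomes
$$1+\frac{c^2(T_i-T_h)}{R_k-c^2(T_k-T_h)},$$
which is nondecreasing in $c$. So $E$ restricts $B$ to an interval with left endpoint zero. Such a restriction makes $D_k$ stochastically smaller, and averaging proves (i).

For part (ii), consider the *restricted path*, which removes only variables outside $\mathcal A$ and runs for $m$ steps. The actual path agrees with it for as long as $\mathcal F_i\supseteq\mathcal A$. Given $X$, the restricted path and its statistics depend only on the direction of the residual for $\mathcal A$. It is thus enough to treat situation (a) with $\sigma=1$.

After regressing out $(\mathbf 1,X_{\mathcal A})$, we have the setting of Section 3 with $m$ predictors, $q=1$ and $\Theta=0$. The last step, to the zero subspace, involves no choice. The vector $Z$ is independent of $R_0\sim\chi^2_{n-p-1}$. Each of the $m!$ orders defines an inward set, and for each fixed order $(T_i)$ has the law of $(Q_i)$. Condition on $R_0$, apply Theorem 1 to the indicator of crossing the boundary, and sum over the orders. This gives the bound.

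For sharpness, choose the design so that the inverse Gram matrix of the $m$ residualized predictors is $K=(v_j^\top v_l)$, where
$$v_j=(1,\varepsilon j,\dots,(\varepsilon j)^{m-1})^\top,\qquad j=1,\dots,m.$$
We can write $Z_j=v_j^\top\xi$ with $\xi\sim N(0,I_m)$. By (2), the statistic $T$ for removing $\mathcal S$ is the squared norm of the projection of $\xi$ onto $\mathrm{Span}(v_j:j\in\mathcal S)$.

If $|\mathcal S|=i$, this space is spanned by divided differences of orders $0,\dots,i-1$ of the curve $(1,t,\dots,t^{m-1})$ at the points $\varepsilon j$, $j\in\mathcal S$. As $\varepsilon\to0$, these converge to the first $i$ coordinate vectors. Hence $T\to Q_i$ for every such $\mathcal S$. Finally, for fixed $\varepsilon$, let the coefficients on $\mathcal A$ tend to infinity. The first $m$ steps of the actual and restricted paths then agree with probability tending to one. □

**Proof of Theorem 3.** In this proof, norms of vectors are Euclidean.

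For part (i), take $\rho>\sqrt t$, and let $e_1$ be the first coordinate vector of $\mathbb R^q$. Let $h_1,\dots,h_q$ be the vertices of a regular simplex centered at zero in $e_1^\perp$. Let $g_3,\dots,g_p$ consist of the $q$ points $-\rho e_1+Mh_l$ and one or more copies of $Me_1$.

Their convex hull is a simplex. One facet is at distance $\rho$ from the origin, and the distances of the others tend to infinity with $M$. Fix $M$ so large that the hull contains the ball of radius $\rho$ and every $\|g_j\|$ exceeds $4\rho$. Then
$$\min_j g_j^\top v\le-\rho\|v\|\quad\text{for all }v\in\mathbb R^q. \tag{A.3}$$

Let $\Sigma_{\mathbf y}=I$, and let $w_1,\dots,w_p$ be independent $N(0,I_q)$. Define the rows of $Z$ by
$$b_1=w_1,\qquad b_2=w_2,\qquad b_j=g_j+Nw_1+w_2+w_j/N\quad(j\ge3).$$
This is a Gaussian experiment in which $\Sigma_{\mathbf x}^{-1}$ is the covariance matrix of a column of $Z$. The hypothesis that removes $X_1$ and $X_2$ is true, and its statistic is $\|w_1\|^2+\|w_2\|^2$.

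Let $N\to\infty$ with the $w_j$ fixed. While $X_3,\dots,X_p$ are retained, removing response $l$ costs at least $\sum_{j\ge3}(Ng_{jl}+w_{jl})^2\to\infty$. Removing $X_1$ or $X_2$ costs $\|w_1\|^2$ or $\|w_2\|^2$, respectively. By (2) and (3), the cost of removing $X_j$ for $j\ge3$ is as follows.

| Already removed | Cost of removing $X_j$ |
|---|---|
| nothing | $\lVert w_1\rVert^2+2(g_j+w_2)^\top w_1/N+O(N^{-2})$ |
| $X_1$ | $\lVert g_j+w_2\rVert^2+O(N^{-1})$ |
| $X_2$ | $\lVert w_1\rVert^2+2g_j^\top w_1/N+O(N^{-2})$ |

By (A.3), the order $(X_2,X_1)$ is almost surely impossible for large $N$. The indicator that our hypothesis is tested at the second iteration therefore converges almost surely to the indicator of
$$U=\big\{\|w_1\|^2<\min(\|w_2\|^2,\chi^2_{q,\alpha});\ \ (g_j+w_2)^\top w_1>0\text{ and }\|w_2\|<\|g_j+w_2\|\text{ for all }j\ge3\big\}.$$
This set is open. It contains $(w_1,w_2)=(\varepsilon e_1,2\rho e_1)$ for small $\varepsilon>0$, so $\Pr(U)>0$. On $U$, (A.3) gives $w_2^\top w_1>\rho\|w_1\|$, and hence $\|w_2\|^2>t$. The conditional probability tends to one.

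For part (ii), let $q=m+1$, and let $f_0,\dots,f_m$ be the coordinate vectors of $\mathbb R^q$. For $0<\varepsilon\le1$, put $K=\mathbf 1\mathbf 1^\top+\varepsilon^2I_m$. With $e_j$ the coordinate vectors of $\mathbb R^m$, define
$$a_0=K^{-1}\mathbf 1,\quad d_0=f_0,\qquad a_j=\varepsilon K^{-1}e_j,\quad d_j=f_0+f_j\quad(1\le j\le m).$$

Let $\mathbf x_{\mathcal A}\sim N(0,I_q)$, and split its range into $m+3$ equally likely cells. Given $\mathbf x_{\mathcal A}$, draw independent centered normal vectors $\mathbf u\in\mathbb R^m$ and $\boldsymbol\epsilon\in\mathbb R^q$. In cell $r\in\{0,\dots,m\}$, their covariance matrices are $a_ra_r^\top$ and $d_rd_r^\top$. In the last two cells, the pairs of covariance matrices are $(S,0)$ and $(0,S')$. Choose positive definite $S$ and $S'$ so that $\mathrm{var}(\mathbf u)$ is a large multiple of $K^{-1}$ and $\mathrm{var}(\boldsymbol\epsilon)$ is a large multiple of $I$. Set
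$$\mathbf x=(\mathbf x_{\mathcal A},\mathbf u),\qquad\mathbf y=\mathbf x_{\mathcal A}+\boldsymbol\epsilon.$$

Then $\mathbf y\perp\!\!\!\perp\mathbf x\mid\mathbf x_{\mathcal A}$ and $\mathrm E(\mathbf u\mid\mathbf x_{\mathcal A})=0$. The set $\mathcal B$ contains all responses, so the conditions on $\mathbf y$ are trivial. The active block of $\Theta$ is a positive multiple of $I$. Removing an active predictor or any response therefore gives a p-value tending to zero.

The limit of $n^{-1/2}\sum_i\mathbf u^{(i)}\boldsymbol\epsilon^{(i)\top}$ is proportional to $\sum_{r=0}^m\xi_ra_rd_r^\top$, where the $\xi_r$ are independent standard normal. Up to a common factor, which does not affect p-values, the inactive rows of $\sqrt n\,\hat\Theta$ thus converge to
$$b_j=\xi_0f_0+\varepsilon\xi_j(f_0+f_j).$$
By (2), the limiting statistics for removing one or two inactive predictors are proportional, with a common constant, to
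$$T_{\{j\}}=\frac{\xi_0^2+2\varepsilon\xi_0\xi_j+2\varepsilon^2\xi_j^2}{1+\varepsilon^2},\qquad T_{\{j,l\}}=\frac{\|b_j+b_l\|^2}{2(2+\varepsilon^2)}+\frac{\|b_j-b_l\|^2}{2\varepsilon^2}.$$
The $f_j$ coordinate of $b_j-b_l$ gives the lower bound, and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ gives the upper bound, in
$$\xi_j^2/2\le T_{\{j,l\}}\le4(\xi_0^2+\xi_j^2+\xi_l^2). \tag{A.4}$$

All $T_{\{j\}}$ have the same law, so the first iteration selects their minimizer $j^*$. As $\varepsilon\to0$, $j^*$ tends to the minimizer of $\xi_0\xi_j$, and the first test accepts with probability tending to $1-\alpha$.

By (A.4), the critical value of every $T_{\{j,l\}}$ is at most $4\chi^2_{3,\alpha}$. The second iteration therefore rejects whenever $\xi_{j^*}^2>8\chi^2_{3,\alpha}$. In the limit $\varepsilon\to0$, $\xi_{j^*}$ is the minimum or the maximum of $m$ independent standard normal variables. Taking $m$ large and then $\varepsilon$ small completes the proof. □

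**Proof of Theorem 4.** A hypothesis that omits an active variable has $\delta>0$ by (1), so its p-value tends to zero in probability.

For the remaining hypotheses, (1) and the delta method show that the statistics converge jointly to $T(\mathcal F,\mathcal G)=\|Z-\Pi_{\mathcal F,\mathcal G}Z\|^2$. Here $Z$ is the projection onto $\mathcal V(\mathcal A,\mathcal B)^\perp$ of the normal limit of $\sqrt n(\hat\Theta-\Theta)$. The estimated reference laws converge to the laws of these limits, whose upper $\alpha$ quantiles we denote by $c(\mathcal F,\mathcal G)$. Since $\Omega$ is nonsingular, $Z$ has full support in $\mathcal V(\mathcal A,\mathcal B)^\perp$.

For part (i), choose an inactive predictor $j$ and an inactive response $l$. Put $\mathcal A'=\mathcal A\cup\{j\}$ and $\mathcal B'=\mathcal B\cup\{l\}$. The statistics $T(\mathcal A',\mathcal B)$ and $T(\mathcal A,\mathcal B')$ are squared norms of proper projections of $Z$. By full support, we can choose $r$ with
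$$\max\{c(\mathcal A',\mathcal B),c(\mathcal A,\mathcal B')\}<r^2<c(\mathcal A,\mathcal B).$$

Let $u$ be a $\Sigma_{\mathbf x}$-unit vector that is supported on $\mathcal A'$ and $\Sigma_{\mathbf x}$-orthogonal to all vectors supported on $\mathcal A$. Define $v$ in the same way for $\mathcal B'$ and $\mathcal B$. At $Z=ruv^\top$, the statistic $T(\mathcal F,\mathcal G)$ vanishes exactly when $j\in\mathcal F$ and $l\in\mathcal G$. It equals $r^2$ at $(\mathcal A',\mathcal B)$, $(\mathcal A,\mathcal B')$ and $(\mathcal A,\mathcal B)$.

On a neighborhood of this point, the algorithm removes all the other inactive variables and stops at $(\mathcal A',\mathcal B')$, although $T(\mathcal A,\mathcal B)<c(\mathcal A,\mathcal B)$. The inequalities that force this outcome are strict, so they persist under small changes of the p-values. A correct fit requires acceptance of $(\mathcal A,\mathcal B)$, which has limiting probability $1-\alpha$. The neighborhood removes a part of positive probability from that event.

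For part (ii), normality and conditional independence make the residual of $\mathbf x_{\mathcal A^c}$ on $\mathbf x_{\mathcal A}$ independent of $(\mathbf x_{\mathcal A},\mathbf y)$. Hence $Z$ is a multiple of a standard normal vector, and the multiple cancels in the p-values. So $\lim CF_n$ is the probability that $T_i\le\chi^2_{i,\alpha}$ for all $i\le m$ along the restricted path.

Propositions 1 and 2 and Theorem 1, summed over the orders, bound this probability below by $\kappa_m(\alpha)$. For sharpness, take the inactive predictors independent of $(\mathbf x_{\mathcal A},\mathbf y)$, with the precision matrix $K$ from the proof of Theorem 2.

Finally, the event $\{Q_i>\chi^2_{i,\alpha}\text{ infinitely often}\}$ has probability at least $\alpha$, by Fatou's lemma. It is invariant under finite permutations of the $\xi_i$, so it has probability one by the Hewitt–Savage law. Hence $\kappa_m(\alpha)\to0$. □

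**Proof of Corollary 1.** By (2), the limiting Wald statistics are the statistics $T$ for $pq$ predictors and one response, with $\Sigma_{\mathbf x}=V^{-1}$ and $\Sigma_{\mathbf y}=1$. Part (i) follows from Propositions 1 and 2 and Theorem 1.

For part (ii), $W(\mathcal S)$ tends to infinity in probability whenever $\mathcal S$ contains a nonzero entry. In the limit, the algorithm therefore follows the restricted path through the $m$ zero entries. Theorem 1, summed over the orders, shows that it removes all of them with probability at least $\Pr(Q_i\le c_i\text{ for all }i\le m)$. It then stops and returns $(\mathcal A,\mathcal B)$. □
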